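# Convexified Estimation of Convolutional and Recurrent Networks at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Du et al. (2018) asked how many samples are needed to estimate a linear convolutional or recurrent network. Their upper and lower bounds differ by polynomial factors, and they left the computational problem open. We determine both minimax rates up to constant factors and attain them in polynomial time. Following the convexified networks of Zhang, Liang and Wainwright, we express parameter sharing as a rank constraint and relax it to a nuclear norm. The matrices we penalize are built from the function that the network computes, so the guarantees hold for every stride and every transition matrix, with no bound on the weights. For convolutional networks with polynomial filters and Gaussian inputs, the method attains the parameter-counting rate up to one logarithm.

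## 1 Introduction

Convolutional neural networks (CNNs) reuse their weights across positions, and recurrent neural networks (RNNs) reuse them across time. Both can therefore have far fewer parameters than input coordinates. One expects the number of examples needed for learning to follow the smaller count.

Du et al. [5] made this expectation a precise question about linear two-layer CNNs and linear RNNs. Their analysis of least squares leaves two problems: (i) the upper bounds exceed the lower bounds by polynomial factors when patches overlap heavily or sequences are long, and (ii) the estimator solves a nonconvex program, whose complexity they leave to future work.

This paper resolves both problems. The starting point is the idea of Zhang, Liang and Wainwright [21] that shared weights form a low-rank matrix, which a nuclear norm can control. There are two obstacles to obtaining sharp rates from it. First, overlapping patches allow cancellations, so the weights may be exponentially larger than the function they compute. We avoid this by passing to an equivalent, wider network whose weight matrix has the same norm as the function. Second, the natural low-rank matrix of an RNN gives too little weight to the two ends of the sequence. We correct this by a rescaling that preserves rank.

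The table gives the resulting squared errors for scalar outputs, in units of $\sigma^2/n$. The input has $L$ blocks of $d$ coordinates. The CNN has one filter spanning $J$ blocks, and the RNN has $k$ hidden units, with $2\le k\le L$.

| | Lower bound [5] | Upper bound [5], nonconvex | This paper: lower bound and convex upper bound |
|---|---|---|---|
| CNN | $Jd+L$ | $\min\{Ld,\,Jd+JL\}\log(Ld)$ | $Jd+L$ |
| RNN | $kd$ | $(d+L)\min\{k,d\}\log(Ld)$ | $kd+k\log(1+L/k)$ |

The theorems also allow several filters, several outputs and a misspecified model.

Section 2 defines the problem. Section 3 constructs the estimator and states the main results, and Section 4 extends them. Sections 5 and 6 discuss earlier work and open questions. The appendices contain the proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or array. The Frobenius, spectral and nuclear norms of a matrix are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. A random vector $z$ is *$\sigma$-sub-Gaussian* if $\mathbb E e^{\langle a,z\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$. The Gaussian width of a set $K$ is $w(K)=\mathbb E\sup_{v\in K}\langle g,v\rangle$, with $g$ standard normal. We put $e(x)=\exp(2\pi\mathrm i x)$. Constants $c,C$ may change from line to line.

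## 2 Background and problem set-up

### 2.1 Convolutional and recurrent networks

An input is a sequence $x=(x_0,\dots,x_{L-1})$ with $x_t\in\mathbb R^d$. A linear predictor with $p$ outputs has the form
$$f_\theta(x)=\sum_{t=0}^{L-1}\theta_tx_t,\qquad \theta_t\in\mathbb R^{p\times d}.$$
Parameter sharing restricts the array $\theta$ in one of two ways.

- **CNN.** There are $P=L-J+1$ patches $(x_u,\dots,x_{u+J-1})$. Each passes through the same $k$ linear filters, and a linear layer combines the responses. Thus
$$\theta_t=\sum_{u+i=t}U_uW_i,\qquad U_0,\dots,U_{P-1}\in\mathbb R^{p\times k},\quad W_0,\dots,W_{J-1}\in\mathbb R^{k\times d}.\tag{1}$$
On the flattened input, the filter size is $Jd$ and the stride is $d$.

- **RNN.** The state follows $h_t=Ah_{t-1}+Bx_t\in\mathbb R^k$ from $h_{-1}=0$, and the output is $Gh_{L-1}$. Thus
$$\theta_t=GA^{L-1-t}B.\tag{2}$$

Let $\Theta_{\rm cnn}$ and $\Theta_{\rm rnn}$ be the sets of all such arrays. The weights are arbitrary. In particular, $A$ may be unstable or fail to be diagonalizable. The models of [5] are the CNN with $k=p=1$ and the RNN with $p=1$. That paper fixes $G=\mathbf 1^\top$, which gives the same class after a change of basis.

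We associate a complexity $D$ with each class:
$$D_{\rm cnn}=\min\{Lpd,\ k(Jd+Pp)\},\qquad D_{\rm rnn}=\min\{Lpd,\ k(d+p+\log(1+L/k))\}.$$

### 2.2 The estimation problem

We observe $n$ i.i.d. pairs with $y^i=f^*(x^i)+\xi^i$. The noise is $\sigma$-sub-Gaussian and independent of the input. As in [5], up to scaling, the input satisfies
$$x\text{ is 1-sub-Gaussian},\qquad \mathbb E[xx^\top]\succeq\alpha^2I\tag{3}$$
for a constant $\alpha>0$. The loss of a predictor $f$ is $\|f-f^*\|_{L^2}^2=\mathbb E\|f(x)-f^*(x)\|^2$. An estimator need not return a member of the class.

## 3 Convexifying the two architectures

A *lifting* of a class $\Theta$ is a linear map $T$ from arrays to matrices, together with an integer $\rho\ge1$, such that
$$\|Tv\|_F\le\|v\|\ \text{ for all }v,\qquad \operatorname{rank}(T\theta)\le\rho\ \text{ for all }\theta\in\Theta.\tag{4}$$
It defines a penalty and a convex set,
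$$N(v)=\|Tv\|_*/\sqrt\rho,\qquad K=\{v:\ \|v\|\le1,\ N(v)\le1\}.$$
The set $K$ contains every unit vector of $\Theta$. We want liftings for which $w(K)^2=O(D)$.

### 3.1 Convolutional networks: a wider network without cancellation

In [21], a CNN is represented by the matrix $[U_uW_i]_{u,i}$, of rank at most $k$. The norm of this matrix is not controlled by $\|\theta\|$. For example, take $k=p=d=1$ and $P=J$, and let $U$ and $W$ list the coefficients of $(1+z)^{J-1}$ and $(1-z)^{J-1}$. The ratio of the two norms is then $\binom{2J-2}{J-1}^{1/2}$.

We use another matrix that represents the same function. Suppose first that $J\le P$. Extend all sequences by zero, put $Q=L+J-1$, and define the block matrix
$$Tv=J^{-1/2}\,[\,v_{u-h}\,]_{0\le u<Q,\ 0\le h<J}\ \in\mathbb R^{Qp\times Jd}.\tag{5}$$
Every $v_t$ appears once in each block column, so $T$ is an isometry. For $\theta$ as in (1),
$$\theta_{u-h}=\sum_{l=0}^{2J-2}U_{u-l}W_{l-h}.$$
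Hence (4) holds with $\rho=2kJ$. If $P<J$, we transpose every block first. This exchanges the two factors in (1), and replaces $(J,P,d,p)$ by $(P,J,p,d)$.

Up to scaling and the order of its columns, $T\theta$ is the weight matrix of a zero-padded CNN with at most $2kJ$ filters that computes $f_\theta$. The rank has grown by a factor of order $J$, but each coefficient is now repeated $J$ times. In the width of $K$, these two effects cancel.

### 3.2 Recurrent networks: a weighted Hankel matrix

The Hankel matrix of the sequence (2) has rank at most $k$. It contains the first coefficient once and the middle coefficient about $L/2$ times, so its Frobenius norm is a poor proxy for $\|\theta\|$. We rescale its rows and columns. Let $H=\lfloor(L+1)/2\rfloor$, write $v^{\rm rev}_t=v_{L-1-t}$, and define
$$T_0v=\big[(ij)^{-1/4}\,v_{i+j-2}\big]_{1\le i,j\le H},\qquad Tv=8^{-1/2}\operatorname{diag}(T_0v,\ T_0v^{\rm rev}).\tag{6}$$
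For every $s\ge2$,
$$\sum_{i+j=s}(ij)^{-1/2}\le2(s/2)^{-1/2}\sum_{i\le s/2}i^{-1/2}\le4,$$
so $\|Tv\|_F\le\|v\|$. For $\theta$ as in (2),
$$\theta_{i+j-2}=(GA^{H-i})\,A^{L+1-2H}\,(A^{H-j}B),\qquad \theta^{\rm rev}_{i+j-2}=(GA^{i-1})(A^{j-1}B).$$
All exponents are nonnegative, and rescaling rows and columns preserves rank. Hence (4) holds with $\rho=2k$.

### 3.3 Algorithm

> **Algorithm 1.**
> **Input:** data $\{(x^i,y^i)\}_{i=1}^n$, an architecture, and $\lambda>0$.
> 1. Take $T$ from (5) or (6). If $D=Lpd$, take $T=0$ instead.
> 2. Find $\widehat\theta$ that minimizes, within additive error $\lambda^2$,
> $$\frac1n\sum_{i=1}^n\|y^i-f_\theta(x^i)\|^2+\lambda N(\theta).\tag{7}$$
>
> **Output:** the predictor $\widehat f=f_{\widehat\theta}$.

For $T=0$ this is ordinary least squares. Otherwise (7) is a semidefinite program of polynomial size. Both liftings satisfy $\|Tv\|_F\ge\|v\|/\sqrt{8L}$, so comparison with $\theta=0$ gives an explicit bound on the norm of a minimizer. The ellipsoid method therefore performs step 2 in polynomial time. One can also apply first-order methods.

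### 3.4 Theoretical results

Let $(\Theta,D)$ be either $(\Theta_{\rm cnn},D_{\rm cnn})$ or $(\Theta_{\rm rnn},D_{\rm rnn})$.

**Theorem 1.** *Assume (3). There are constants $c_1,C$, depending only on $\alpha$, with the following property. Let $n\ge CD$ and $\lambda=c_1\sigma\sqrt{D/n}$. Fix any $\theta\in\Theta$ with $\|f_\theta-f^*\|_{L^2}\le\sigma$. With probability at least $0.97$, Algorithm 1 satisfies*
$$\|\widehat f-f^*\|_{L^2}^2\le C\|f_\theta-f^*\|_{L^2}^2+\frac{C\sigma^2D}{n}.$$

The first term vanishes when the data come from a network in the class. In general, $\sigma$ can be any common upper bound on the noise level and the approximation error.

The second term cannot be improved, even with unlimited computation.

**Theorem 2.** *Let $x\sim\mathcal N(0,I)$ and $\xi\sim\mathcal N(0,\sigma^2I)$. In the recurrent case assume $k\ge2$. For every $n$ and every estimator $\widehat f$, there is $\theta\in\Theta$ such that, when $f^*=f_\theta$,*
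$$\mathbb P\big[\|\widehat f-f^*\|_{L^2}^2\ge c\,\sigma^2D/n\big]\ge1/4,$$
*where $c>0$ is universal.*

**Proof sketch.** The proof of Theorem 1 has two parts. We first show that any lifting gives an error of order $\sigma^2w(K)^2/n$. We then bound $w(K)$. After Fourier transforms on both sides, $Tv$ contains many small blocks on disjoint rows and columns, and these blocks determine $v$. Their nuclear norms sum to $O(\|Tv\|_*)$, and the noise acts on each as an unstructured Gaussian matrix. Truncating the singular values of these matrices avoids a union bound and its logarithm. Theorem 2 follows from explicit packings. The details are in Appendices A and B.

**Remark on overlap.** Take $k=p=1$ and $J=d=\sqrt P$. The network has $2P$ parameters, and Theorem 1 gives error $O(\sigma^2P/n)$. The upper bound of [5] has order $\sigma^2P^{3/2}\log P/n$, which is no better than ignoring parameter sharing.

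**Remark on sequence length.** The term $k\log(1+L/k)$ is the cost of locating the frequencies of the recurrence. Theorem 2 shows that it is necessary, so the lower bound of [5] is not sharp when $d\ll\log(L/k)$. For fixed $k$, $d$ and $p$, Algorithm 1 needs only $O(\log L)$ sequences, although each sequence supplies a single label.

## 4 Nonlinear filters and other extensions

We first record two direct extensions.

**Images.** Suppose the blocks $x_t$ lie on a two-dimensional grid, and that along each axis the filter length is at most the number of patch positions. Let $J$, $P$ and $Q$ denote products over the two axes, and index (5) by pairs. The rank bound becomes $4kJ$. In Appendix A.3, the bounds $2/\pi$, $2Q/J$ and $3P$ become $(2/\pi)^2$, $4Q/J$ and $9P$. Nothing else changes, so Theorem 1 holds for images.

**Direct observation.** Suppose we observe $y=\theta+\sigma g$, where $g$ is standard normal and $\theta$ is a scalar sequence of length $L$ generated by an unknown linear recurrence of order $k\le L$. After reversing time, $\theta\in\Theta_{\rm rnn}$. Minimize $\|y-\theta'\|^2+\lambda N(\theta')$ over $\theta'$, with $\lambda=400\sigma w(K)$. The derivation of (9) below shows that, with probability at least $0.99$, the error $v$ satisfies $\|v\|^2\le2\lambda^2+7\lambda\|v\|$. Lemma 2 then gives
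$$\|\widehat\theta-\theta\|^2\le C\sigma^2k\log(1+L/k).$$
This removes the additional logarithmic factors in the bound of Ostrovskii [13].

**Polynomial filters.** As in [21], a nonlinear filter becomes linear once it is viewed as a vector in a kernel space. Let $\mathcal F_q$ consist of the networks
$$f(x)=\sum_{j=1}^k\sum_{u=0}^{P-1}a_{j,u}\,h_j(x_u,\dots,x_{u+J-1}),\qquad a_{j,u}\in\mathbb R^p,$$
where each $h_j$ is an arbitrary polynomial of degree at most $q\ge1$. These filters form the Hilbert space of the polynomial kernel, of dimension $M=\binom{Jd+q}{q}$. The class has $D_q=k(M+Pp)$ parameters.

For Gaussian inputs, expand $f$ in orthonormal Hermite monomials. Each nonconstant monomial that occurs is specified by the first block $t$ that it involves and by its *shape*, which is its translate starting at block $0$. Let $S$ be the number of shapes of degree at most $q$ that fit in $J$ blocks.

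Translation changes $t$ and preserves the shape. The coefficients of $f$, indexed by position and shape, therefore have exactly the form (1), with $S$ in place of $d$. Entries whose monomials would extend past the input are zero. We run (7) on the Hermite features, with the lifting (5) and an unpenalized intercept.

**Theorem 3.** *Let $x\sim\mathcal N(0,I)$. There are constants $c_q,C_q$, depending only on $q$, with the following property. Let $n\ge3$ satisfy $n\ge C_qD_q(\log n)^{q+2}$, and let $\lambda=c_q\sigma\sqrt{D_q\log n/n}$. Fix any $f\in\mathcal F_q$ with $\|f-f^*\|_{L^2}\le\sigma$. With probability at least $0.97$,*
$$\|\widehat f-f^*\|_{L^2}^2\le C_q\|f-f^*\|_{L^2}^2+\frac{C_q\sigma^2D_q\log n}{n}.$$

The running time is polynomial for fixed $q$. The proof is in Appendix C.

## 5 Related work

The problem is due to Du et al. [5]. The relaxation of shared kernel filters to a nuclear norm is due to Zhang, Liang and Wainwright [21], whose bound has order $n^{-1/2}$ and grows with the norms of the weights. General covering bounds for polynomially parametrized sets [20] offer a route to parameter-counting rates up to logarithms, but they supply no efficient estimator.

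Hankel nuclear norms were proposed for system identification by Fazel, Hindi and Boyd [6]. Cai et al. [3] recover sums of $k$ exponentials from $O(k\log^2L)$ suitably scaled Gaussian measurements. The closest work on the recurrent problem is by Sun, Oymak and Fazel [16]. Their order-adaptive guarantee requires input variances that are shaped over time to match the Hankel matrix. With i.i.d. inputs, they show that the unweighted penalty can need polynomially many samples in $L$. Theorem 1 needs no shaping and has the optimal dependence on $L$. Ostrovskii [13] treats directly observed recurrences through filters with small Fourier $\ell_1$ norm and a multiscale treatment of the boundary. Appendix A.4 has analogous ingredients.

The two rank identities are classical. The matrix (5) is a Sylvester-type matrix, whose rank underlies subspace methods for blind channel identification [11]. Row and column weights have been used in matrix completion [15] and in Hankel approximation of time series [22]. Our contribution is that (5) and (6) yield convex sets of optimal width.

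Lemma 1 combines standard tools: decomposability of the nuclear norm [12], the Gaussian width [4] and the small-ball method [10]. Controlling the noise by two norms at once, to remove a logarithm, follows the analysis of the Lasso in [1].

## 6 Conclusion

Linear two-layer CNNs and linear RNNs can be estimated at their minimax rates by convex programming, whatever the stride, the size of the weights or the spectrum of the transition matrix. The results assume a well-conditioned input covariance, as does the original problem.

Two nonlinear questions remain open. Theorem 3 counts all coefficients of a polynomial filter, and does not reach the smaller parameter count of a filter that applies an activation to a single linear form. We also have no analogue of (6) for nonlinear state transitions.

## Appendix A: Proof of Theorem 1

The first lemma applies to any feature map. In it, $f_v(x)=v\phi(x)$ for a matrix $v$ with $p$ rows, and $(T,\rho)$ is a lifting of a set $\Theta$ of such matrices.

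**Lemma 1.** *Suppose that:*

- *(H1) $\|f_v\|_{L^2}\ge\alpha\|v\|$ and $(\mathbb E\|f_v(x)\|^4)^{1/4}\le\beta\|v\|$ for all $v$.*
- *(H2) $\mathbb E\sup_{v\in K}\sum_{i=1}^n\langle\zeta^i,f_v(x^i)\rangle\le\omega\sqrt n$ whenever the $\zeta^i$ are i.i.d., 1-sub-Gaussian and independent of the inputs.*

*There is $C=C(\alpha,\beta)$ with the following property. Let $n\ge C\omega^2$ and $\lambda=400\sigma\omega/\sqrt n$. Let $\theta\in\Theta$ satisfy $\eta:=\|f_\theta-f^*\|_{L^2}\le\sigma$. With probability at least $0.97$, the estimator (7) satisfies $\|\widehat f-f^*\|_{L^2}\le C(\eta+\lambda)$.*

The second lemma is specific to our liftings.

**Lemma 2.** *The liftings used in Algorithm 1 satisfy $w(K)\le C\sqrt D$ for a universal constant $C$.*

To deduce Theorem 1, take $\phi(x)=x$. Condition (H1) follows from (3), the sub-Gaussian moment bound, and Minkowski's inequality over the outputs.

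For (H2), condition on the $n\times p$ matrix $Z$ with rows $\zeta^i$. The process $X_v=\sum_i\langle\zeta^i,vx^i\rangle$ has increments $X_v-X_{v'}$ that are $\|Z\|_{\rm op}\|v-v'\|$-sub-Gaussian. Talagrand's comparison theorem [19, Corollary 8.6.3] states that a centered process with $a\|v-v'\|$-sub-Gaussian increments has expected supremum at most $Ca\,w(K)$ on $K$. The usual net argument gives $\mathbb E\|Z\|_{\rm op}\le C(\sqrt n+\sqrt p)$, and $p\le D\le n$. By Lemma 2, (H2) holds with $\omega=C\sqrt D$. Lemma 1 now gives the theorem. ∎

### A.1 Proof of Lemma 1

Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm. We use three events, each of probability at least $0.99$.

*Approximation error.* By Markov's inequality, $\eta_n^2:=\|f_\theta-f^*\|_n^2\le100\eta^2$.

*Noise.* By (H2) and Markov's inequality, $\sup_{v\in K}\langle\xi,f_v\rangle_n\le\lambda/4$. By homogeneity,
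$$2\langle\xi,f_v\rangle_n\le\tfrac\lambda2\,(\|v\|+N(v))\quad\text{for all }v.$$

*Lower isometry.* Let $\psi(z)=\min\{\|z\|,1\}$. By (H1) and the Paley–Zygmund inequality, $\mathbb E\psi(f_v(x))\ge2\kappa$ for all unit $v$, where $\kappa=\kappa(\alpha,\beta)>0$. Put $R=\kappa\sqrt n/(300\omega)$, and take $C$ large enough that $R\ge14$.

The vector contraction inequality [9] states that, for 1-Lipschitz $\psi$,
$$\mathbb E\sup_v\sum_i\epsilon_i\psi(f_v(x^i))\le\sqrt2\ \mathbb E\sup_v\sum_i\langle\zeta^i,f_v(x^i)\rangle,$$
where the $\epsilon_i$ and all coordinates of the $\zeta^i$ are independent signs. Together with symmetrization and (H2), it gives
$$\mathbb E\sup_{v\in RK}\Big[\mathbb E\psi(f_v(x))-\frac1n\sum_i\psi(f_v(x^i))\Big]\le\frac{2\sqrt2R\omega}{\sqrt n}\le\frac\kappa{100}.$$
The supremum is nonnegative, so it is at most $\kappa$ with probability at least $0.99$. Since $\|f_v\|_n\ge\frac1n\sum_i\psi(f_v(x^i))$, we obtain
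$$\|f_v\|_n\ge\kappa\|v\|\quad\text{whenever }N(v)\le R\|v\|.\tag{8}$$

Assume all three events, and let $v=\widehat\theta-\theta$. Write $Tv=V'+V''$, where $V''$ is obtained by projecting the columns and rows of $Tv$ onto the orthogonal complements of the column and row spaces of $T\theta$. Then $\operatorname{rank}V'\le2\rho$, $\|V'\|_F\le\|v\|$, and $\|T\theta+V''\|_*=\|T\theta\|_*+\|V''\|_*$. It follows that
$$\|T\theta+Tv\|_*\ge\|T\theta\|_*+\|Tv\|_*-2\|V'\|_*.$$
Since $\|V'\|_*\le\sqrt{2\rho}\,\|v\|$, we have $N(\theta+v)-N(\theta)\ge N(v)-3\|v\|$.

Comparing the objective (7) at $\widehat\theta$ and at $\theta$ now gives
$$\|f_v\|_n^2\le2\eta_n\|f_v\|_n+2\langle\xi,f_v\rangle_n+\lambda(3\|v\|-N(v))+\lambda^2.$$
Use the noise bound and $2\eta_n\|f_v\|_n\le2\eta_n^2+\frac12\|f_v\|_n^2$ to get
$$\|f_v\|_n^2+\lambda N(v)\le4\eta_n^2+2\lambda^2+7\lambda\|v\|.\tag{9}$$

If $N(v)\le R\|v\|$, then (8) and (9) imply $\|v\|\le C(\eta+\lambda)$. Otherwise (9) and $R\ge14$ imply
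$$\|v\|\le\frac{8\eta_n^2+4\lambda^2}{\lambda R}\le C(\eta+\lambda),$$
because $\lambda R=4\kappa\sigma/3$ and $\eta_n^2\le100\eta\sigma$. Finally, $\|\widehat f-f^*\|_{L^2}\le\beta\|v\|+\eta$. ∎

### A.2 Two tools for Lemma 2

If $T=0$, then $K$ is the unit ball and $w(K)\le\sqrt{Lpd}$. For the other cases we need two tools.

The first is the *pinching inequality*: if several submatrices occupy pairwise disjoint rows and pairwise disjoint columns, their nuclear norms sum to at most that of the whole matrix.

The second bounds the width of a family of blocks. Call an array *complex Gaussian* if the real and imaginary parts of its entries are independent standard normal variables. Unitary maps preserve this distribution. For real $g$ and $v$ we have $\langle g,v\rangle=\operatorname{Re}\langle g+\mathrm i g',v\rangle$, so widths may be computed with complex Gaussians after a Fourier transform.

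**Lemma 3.** *Let $\Gamma_1,\dots,\Gamma_m$ be complex Gaussian matrices with at most $a_1$ rows and $a_2$ columns, and let $s>0$. Take the supremum over all $(V_b)$ with $\sum_b\|V_b\|_F^2\le1$ and $\sum_b\|V_b\|_*\le\sqrt s$. Then*
$$\mathbb E\sup\sum_b\operatorname{Re}\langle\Gamma_b,V_b\rangle\le C\sqrt{s\,(a_1+a_2+\log(1+m/s))}.$$

*Proof.* We have $\mathbb E\|\Gamma_b\|_{\rm op}\le\tau_0:=2(\sqrt{a_1}+\sqrt{a_2})$. Gaussian concentration gives $\mathbb P[\|\Gamma_b\|_{\rm op}>\tau_0+t]\le e^{-t^2/2}$. Choose $t^2=2\log(a_1(1+m/s))$ and $\tau=\tau_0+t$. Integrating the tail gives $\mathbb E(\|\Gamma_b\|_{\rm op}-\tau)_+^2\le2e^{-t^2/2}$.

Write $\Gamma_b=\Gamma_b'+\Gamma_b''$, where $\Gamma_b'$ has the singular values of $\Gamma_b$ truncated at $\tau$. Then
$$\sum_b\mathbb E\|\Gamma_b''\|_F^2\le2ma_1e^{-t^2/2}\le2s.$$
Pair the $\Gamma_b'$ with the nuclear norm constraint and the $\Gamma_b''$ with the Frobenius constraint. The expected supremum is at most $\tau\sqrt s+\sqrt{2s}$. ∎

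### A.3 Proof of Lemma 2 for convolutional networks

By symmetry assume $J\le P$, so that $Q\le3P$. Let $v\in K$. Since $v_t=0$ for $L\le t<Q$, the index $u-h$ in (5) may be read modulo $Q$. Define
$$\widehat v_f=Q^{-1/2}\sum_{t=0}^{Q-1}e(-ft/Q)\,v_t,\qquad 0\le f<Q.$$
Apply the unitary Fourier transform of order $Q$ to the block rows of $Tv$, and the inverse transform of order $J$ to its block columns. The $(f,b)$ block of the result is
$$\gamma_{f,b}\,\widehat v_f,\qquad\text{where}\quad\gamma_{f,b}=\frac1J\sum_{h=0}^{J-1}e\big(h(b/J-f/Q)\big).$$

Assign each $f$ to a value of $b$ for which $b/J$ is nearest to $f/Q$ modulo $1$. The distance $z$ between them is at most $1/(2J)$. Thus, for the assigned $b$,
$$|\gamma_{f,b}|=\frac{\sin(\pi Jz)}{J\sin(\pi z)}\ge\frac2\pi,$$
where the ratio is read as $1$ when $z=0$. Each $b$ receives at most $Q/J+1\le2Q/J$ frequencies. Let $V_b$ be the vertical stack of the corresponding blocks $\widehat v_f$.

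The submatrix formed by these block rows and block column $b$ equals $V_b$ with its rows multiplied by numbers of modulus at least $2/\pi$. Pinching and Parseval's identity give
$$\sum_b\|V_b\|_*\le\frac\pi2\|Tv\|_*\le\frac\pi2\sqrt{2kJ},\qquad\sum_b\|V_b\|_F^2\le1.$$
Apply Lemma 3 with $m=J$, $s=5kJ$, $a_1=2Qp/J$ and $a_2=d$. It yields
$$w(K)^2\le CkJ\,(Qp/J+d+1)\le Ck(Pp+Jd).\qquad∎$$

### A.4 Proof of Lemma 2 for recurrent networks

For $v\in K$, both $T_0v$ and $T_0v^{\rm rev}$ have nuclear norm at most $4\sqrt k$. Since $L\le2H$, every index lies among the first $H$ or the last $H$. By reversal, it suffices to bound
$$\mathbb E\sup_{v\in K}\sum_{s\in\mathcal S}\langle g_{s-2},v_{s-2}\rangle\qquad\text{for any }\mathcal S\subseteq\{2,\dots,H+1\}.\tag{10}$$

*The first few indices.* If $s\le\min\{12,H+1\}$, then $v_{s-2}$ occurs in block $(1,s-1)$ of $T_0v$ with weight at least $1/2$. Hence $\|v_{s-2}\|_*\le8\sqrt k$. These indices contribute at most $C\sqrt{k(p+d)}$ to (10), and we remove them from $\mathcal S$.

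*Dyadic scales.* Let $b$ range over the real numbers $H,H/2,H/4,\dots$ that are at least $8$. The intervals $(3b/4,3b/2]$ are disjoint and cover the remaining indices. Put
$$I_b=(b/4,b]\cap\mathbb Z,\qquad\mu_b(s)=\#\{(i,j)\in I_b^2:\ i+j=s\}.$$
Then $\mu_b\le b$, and $\mu_b$ vanishes outside $(b/2,2b]$. For $s\in(3b/4,3b/2]$, the admissible values of $i$ include all integers in an open interval of length $\min\{3b/4,\,s-b/2,\,2b-s\}\ge b/4$. Therefore
$$\mu_b(s)\ge b/4-1\ge b/8\qquad\text{for }s\in(3b/4,3b/2].\tag{11}$$

Set $Q_b=\lceil2b\rceil$, and define the tapered sequences
$$u_{b,s}=\frac{\mu_b(s)}b\,v_{s-2},\qquad1\le s\le Q_b.$$
Each $s$ belongs to at most two of the intervals $(b/2,2b]$, so $\sum_{b,s}\|u_{b,s}\|_F^2\le2$.

By (11), the sum in (10) can be written as $\sum_{b,s}c_{b,s}\langle g_{b,s},u_{b,s}\rangle$, with independent Gaussian blocks $g_{b,s}$ and fixed coefficients $0\le c_{b,s}\le8$. Its expected supremum is convex and even in each coefficient. So (10) is at most
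$$8\,\mathbb E\sup_{v\in K}\sum_{b,s}\langle g_{b,s},u_{b,s}\rangle.\tag{12}$$

*Fourier coefficients at one scale.* Let $X_b$ be the submatrix of $T_0v$ on $I_b\times I_b$, and let $Y_b=[v_{i+j-2}]_{i,j\in I_b}$. Removing the weights multiplies each side by a diagonal matrix of norm at most $b^{1/4}$, so $\|Y_b\|_*\le\sqrt b\,\|X_b\|_*$.

Pad $Y_b$ with zeros so that its blocks are indexed by $\{1,\dots,Q_b\}^2$, and apply the unitary Fourier transform on both sides. The $f$-th diagonal block of the result is
$$\frac1{Q_b}\sum_s\mu_b(s)\,e(-fs/Q_b)\,v_{s-2}=\frac b{\sqrt{Q_b}}\,\widehat u_{b,f},$$
where $\widehat u_b$ is the unitary Fourier transform of $u_b$. By pinching and $Q_b\le3b$,
$$\sum_f\|\widehat u_{b,f}\|_*\le\sqrt{Q_b/b}\ \|X_b\|_*\le2\|X_b\|_*.$$

*Summing over scales.* The sets $I_b,I_{b/4},I_{b/16},\dots$ are disjoint. Pinching separately over the two families of alternate scales gives $\sum_b\|X_b\|_*\le2\|T_0v\|_*$. Consequently,
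$$\sum_{b,f}\|\widehat u_{b,f}\|_*\le16\sqrt k,\qquad\sum_{b,f}\|\widehat u_{b,f}\|_F^2\le2.$$
All scales draw on the nuclear norm of one matrix, so their number does not enter this bound.

There are $\sum_bQ_b\le6L$ blocks, each of size $p\times d$. After dividing them by $\sqrt2$, Lemma 3 with $s=128k$ bounds (12) by $C\sqrt{k(p+d+\log(1+L/k))}$. ∎

## Appendix B: Proof of Theorem 2

Both classes are closed under scaling, and $\|f_\theta\|_{L^2}=\|\theta\|$. Suppose the unit ball contains $m\ge4$ points of $\Theta$ at mutual distance at least $1/4$. Scale them by $\delta$, where $\delta^2=\sigma^2\log m/(8n)$. The Kullback–Leibler divergence between any two sample distributions is then at most $2n\delta^2/\sigma^2=\frac14\log m$.

By Fano's inequality, for one of these points the error is at least $\delta/8$ with probability at least $1-\frac14-\frac{\log2}{\log m}\ge\frac14$. It remains to find such a packing with $\log m\ge cD$. By volume, a subspace of dimension $r$ contained in $\Theta$ supplies one with $m\ge4^r$.

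**Convolutional networks.** Connect each filter, with weight one, to a single output at a single position. That filter then sets $Jd$ coordinates of $\theta$ freely. There are $p\lfloor L/J\rfloor\ge pL/(2J)$ choices with disjoint sets of coordinates. Thus $\Theta_{\rm cnn}$ contains a subspace of dimension at least $\min\{kJd,Lpd/2\}$. Exchanging the two factors gives one of dimension at least $\min\{kPp,Lpd/2\}$. The larger has dimension at least $D_{\rm cnn}/2$.

**Recurrent networks.** A shift register with $l\le L$ hidden units lets one output depend in an arbitrary linear way on the last $l$ inputs. Direct sums of registers give a subspace of dimension $d\min\{k,Lp\}$. Transposing (2) gives one of dimension $p\min\{k,Ld\}$. The larger has dimension at least $\min\{k(d+p)/2,Lpd\}$. This suffices when $L<16k$.

When $L\ge16k$, we also need a packing with $\log m\ge ck\log(1+L/k)$. Put $s=\lfloor k/2\rfloor$ and $F=\lfloor(L-1)/2\rfloor$, so that $1\le s\le F/8$. For an $s$-element set $\Omega\subset\{1,\dots,F\}$, a direct sum of $s$ planar rotations realizes
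$$\theta^{\rm rev}_t=\sqrt{\frac2{sL}}\ \sum_{f\in\Omega}\cos(2\pi ft/L)\,E_{11},$$
where $E_{11}$ is the first matrix unit. By orthogonality of the cosines, these arrays have norm one and squared distances $|\Omega\triangle\Omega'|/s$.

For $s\le F/8$, the sparse Varshamov–Gilbert bound [14] provides $m$ sets with $|\Omega\triangle\Omega'|\ge s/2$ and $\log m\ge\frac s8\log(1+\frac F{2s})$. The larger of this packing and the subspace packing has $m\ge4$ and $\log m\ge cD_{\rm rnn}$. ∎

## Appendix C: Proof of Theorem 3

We verify the hypotheses of Lemma 1. Gaussian hypercontractivity [7] states that $\|h\|_{L^r}\le(r-1)^{q/2}\|h\|_{L^2}$ for $r\ge2$ and polynomials $h$ of degree at most $q$. Together with orthonormality and Minkowski's inequality, it gives (H1) with $\alpha=1$ and $\beta=3^{q/2}$.

Each of the $J$ blocks of a patch occurs in exactly $S$ of the $M$ Hermite monomials on that patch. Each monomial involves at most $q$ blocks, so $JS\le qM$. Put
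$$J_0=\min\{J,P\},\qquad\Lambda=3(JS+Pp).$$
Then $\rho=2kJ_0$, $k\Lambda\le3qD_q$, and the two dimensions of the lifted matrix sum to at most $\Lambda$. Taking $C_q\ge3q$ ensures that $\Lambda(\log n)^{q+2}\le n$.

The intercept contributes at most $\mathbb E\|\sum_i\zeta^i\|\le\sqrt{np}$ to (H2). For the other coordinates, let $\phi$ be the vector of nonconstant features, padded with zeros to length $LS$, and put $Z_i=\zeta^i\phi(x^i)^\top$. Since $T$ is an isometry, their contribution is at most
$$\sqrt{2kJ_0}\ \mathbb E\Big\|\sum_iTZ_i\Big\|_{\rm op}.\tag{13}$$

We use the following inequality of Tropp [17]. If $X_i$ are independent centered random matrices whose two dimensions sum to at most $\Lambda$, then
$$\mathbb E\Big\|\sum_iX_i\Big\|_{\rm op}\le C\sqrt{\nu\log\Lambda}+C\log\Lambda\,\big(\mathbb E\max_i\|X_i\|_{\rm op}^2\big)^{1/2},$$
where $\nu$ is the larger of $\|\sum_i\mathbb EX_iX_i^\top\|_{\rm op}$ and $\|\sum_i\mathbb EX_i^\top X_i\|_{\rm op}$.

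Take $X_i=TZ_i$. The array $Z_i$ is centered and has covariance at most the identity. Every row and every column of $\sqrt{J_0}\,TZ_i$ consists of distinct entries of $Z_i$ and zeros, so it too has covariance at most the identity. Summing over rows or over columns gives $\nu\le n\Lambda/J_0$.

Next, $\|X_i\|_{\rm op}\le\|\zeta^i\|\,\|\phi(x^i)\|$. Let $r=\log n$. By Minkowski's inequality, hypercontractivity and the sub-Gaussian moment bound,
$$\mathbb E\max_i\|X_i\|_{\rm op}^2\le\big(n\,\mathbb E\|Z_1\|^{2r}\big)^{1/r}\le C_q'\,pLS\,(\log n)^{q+1}.$$
Moreover, $pLS\le2(JS)(Pp)/J_0\le\Lambda^2/J_0$. Hence (13) is at most
$$C_q'\sqrt{k\Lambda\log n}\,\Big(\sqrt n+\sqrt{\Lambda(\log n)^{q+2}}\Big)\le C_q''\sqrt{nD_q\log n}.$$
Thus (H2) holds with $\omega^2=O_q(D_q\log n)$, and Lemma 1 completes the proof. ∎

## References

[1] P. Bellec, G. Lecué and A. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Annals of Statistics*, 2018.

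[2] R. Bhatia. *Matrix Analysis*. Springer, 1997. (Pinching.)

[3] J.-F. Cai, X. Qu, W. Xu and G.-B. Ye. Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction. *Applied and Computational Harmonic Analysis*, 2016.

[4] V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 2012.

[5] S. Du, Y. Wang, X. Zhai, S. Balakrishnan, R. Salakhutdinov and A. Singh. How many samples are needed to estimate a convolutional or recurrent neural network? arXiv:1805.07883. Preliminary version in *NeurIPS*, 2018.

[6] M. Fazel, H. Hindi and S. Boyd. A rank minimization heuristic with application to minimum order system approximation. *American Control Conference*, 2001.

[7] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[8] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991. (Symmetrization and Gaussian concentration.)

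[9] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

[10] S. Mendelson. Learning without concentration. *Journal of the ACM*, 2015.

[11] E. Moulines, P. Duhamel, J.-F. Cardoso and S. Mayrargue. Subspace methods for the blind identification of multichannel FIR filters. *IEEE Transactions on Signal Processing*, 1995.

[12] S. Negahban and M. Wainwright. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *Annals of Statistics*, 2011.

[13] D. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv preprint, 2024.

[14] P. Rigollet and J.-C. Hütter. *High-Dimensional Statistics*. Lecture notes, 2023.

[15] R. Salakhutdinov and N. Srebro. Collaborative filtering in a non-uniform world: learning with the weighted trace norm. *NIPS*, 2010.

[16] Y. Sun, S. Oymak and M. Fazel. System identification via nuclear norm regularization. arXiv:2203.16673, 2022.

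[17] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.

[18] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009. (Fano's inequality.)

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv preprint, 2023.

[21] Y. Zhang, P. Liang and M. Wainwright. Convexified convolutional neural networks. arXiv:1609.01000, 2016.

[22] N. Zvonarev and N. Golyandina. Iterative algorithms for weighted and unweighted finite-rank time-series approximations. *Statistics and Its Interface*, 2017.
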